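\documentclass[11pt, letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\m}{\mathbb}

\title{\Large\bf A short proof of finite-step zone convergence for\\ strictly dissipative economic model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Decardi-Nelson and Liu for economic model predictive control (EMPC) with zone tracking. The setting is a strictly dissipative nonlinear system that is Lipschitz in a bounded disturbance. The rotated value function has a bounded gradient on a compact feasible set, and the tracked zone lies between two specified level sets of that function. From the outer level set, the closed-loop state is then in the zone at all times after finitely many steps. We obtain this from a single one-step inequality, which also gives recursive feasibility and a bound on the number of steps. The proof needs no Lyapunov theorem for the nominal system, no weak controllability assumption and no Taylor expansion. Two phrases in the original statement have to be made precise, and one constant has to be corrected when there are more disturbances than states. A linear example shows why.
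\end{abstract}

\noindent{\bf Keywords:} Predictive control; zone tracking; dissipativity; recursive feasibility; finite-step convergence.

\section{Introduction}

Economic model predictive control (EMPC) optimizes an operating cost that need not be positive definite about any steady state. Its nominal stability theory goes back to Diehl, Amrit and Rawlings \cite{diehl2011} and Angeli, Amrit and Rawlings \cite{angeli2012}, who rotate the cost so that its optimal value becomes a Lyapunov function. Nominal stability alone does not protect a nonlinear predictive controller against disturbances \cite{grimm2004}.

Zone tracking leaves room for disturbances by asking only that the state be kept in a set. It was combined with EMPC in \cite{liu2018}, and Decardi-Nelson and Liu \cite{decardi2021} extended the design to systems with bounded disturbances. Their main result \cite[Theorem 2]{decardi2021} gives dissipativity, regularity and level set conditions under which the state settles in the tracked zone in finitely many steps. The argument passes to an equivalent rotated optimization problem and shows that its value function is a nominal Lyapunov function, using weak controllability and an estimate from \cite{diehl2011}. It then expands this function in a Taylor series, introduces an auxiliary radius and decrease rate, and treats arrival and invariance separately.

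That argument is the closest earlier work, and we know of no other proof of the theorem. Later papers adapt the design to carbon capture \cite{decardi2022} and use the same Taylor estimate for a related controller \cite[Proposition 2]{huang2023}. One could also appeal to input-to-state stability \cite{jiang2001,limon2009} or practical stability \cite{grune2014}. These theories again start from upper and lower bounds on a Lyapunov function. Their ultimate bounds are expressed through comparison functions, whereas the theorem concerns one particular level set.

In this work, the theorem is deduced from the inequality
\[
V(x^+)\le\max\{\rho_{\min},\,V(x)-Hd^2\},
\]
where $V$ is the rotated value function, $x^+$ is the closed-loop successor of $x$, $d$ bounds the one-step effect of the disturbance, and $\rho_{\min}$ and $H>0$ are constants from \cite{decardi2021}. The definition of $\rho_{\min}$ sets aside the amount $Hd^2$ to pay for a Taylor remainder. With a bounded gradient, the mean value theorem leaves no remainder to pay for, so this amount becomes a uniform rate of decrease. Under the assumptions of Theorem~\ref{thm:main} below, this observation gives:
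\begin{itemize}
\item arrival, invariance and recursive feasibility from one inequality, with no preparatory theorem;
\item an explicit bound on the number of steps;
\item the removal of weak controllability, of the Taylor remainder bound, and of the auxiliary radius and rate from the hypotheses.
\end{itemize}
The individual tools are standard. Combining a shifted input sequence with dissipativity follows \cite{diehl2011,angeli2012}. Bounding the effect of a disturbance through the continuity of the value function is usual in robust MPC \cite{limon2009}. Estimates in the form of a maximum with a level $\rho_{\min}$ come from Lyapunov-based MPC \cite{munoz2008}.

Sections 2 and 3 recall the system and the controller. Section 4 contains the theorem, its proof and a comparison with the original statement. Section 5 gives the example, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notation}

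We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $p$-norm and $\partial\m A$ for the boundary of a set $\m A$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$.

\subsection{System description and control problem formulation}

The plant is
\begin{equation}\label{eq:plant}
x(n+1)=f(x(n),u(n),w(n)),
\end{equation}
with compact state and input constraint sets $\m X\subset\m R^{n_x}$ and $\m U\subset\m R^{n_u}$. The unmeasured disturbance takes values in $\m W=\{w\in\m R^{n_w}:\|w\|_\infty\le\theta\}$, where $\theta>0$.

\begin{assumption}[Continuity in the disturbance]\label{as:lip}
There is $L_w>0$ such that $|f(x,u,w)-f(x,u,0)|\le L_w|w|$ on $\m X\times\m U\times\m W$.
\end{assumption}

Since $|w|\le\sqrt{n_w}\,\theta$ on $\m W$, the disturbance moves the next state by at most
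\begin{equation}\label{eq:d}
d:=L_w\theta\sqrt{\max\{n_x,n_w\}}.
\end{equation}
The control task is to have $x(n)$ in a given target zone $\m X_t\subseteq\m X$ from some finite time on, while keeping an economic stage cost $\ell_e(x,u)$ low.

\section{Robust EMPC with zone tracking}

The controller of \cite{decardi2021} tracks an economic zone $\m X_e\subseteq\m X_t$. There, $\m X_e$ is chosen to be robust control invariant: from each of its points, some input in $\m U$ keeps the next state in $\m X_e$ for all $w\in\m W$. Our proof does not depend on how $\m X_e$ is obtained.

Let $(x_s,u_s)\in\m X_e\times\m U$ minimize $\ell_e$ subject to $x_s=f(x_s,u_s,0)$. For weights $c_1,c_2\ge0$, the stage cost is
\[
\ell(x,u)=\ell_e(x,u)+\ell_z(x),\qquad
\ell_z(x)=\inf_{\xi\in\m X_e}\bigl(c_1\|x-\xi\|_1+c_2\|x-\xi\|_2^2\bigr),
\]
so that $\ell_z\ge0$ and $\ell_z(x_s)=0$. At the state $x$, the controller solves
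\begin{equation}\label{eq:mpc}
\begin{aligned}
V_N^0(x)=\min_{v(0),\dots,v(N-1)}\quad&\sum_{k=0}^{N-1}\ell(z(k),v(k))\\
\text{s.t.}\quad&z(k+1)=f(z(k),v(k),0),\quad k=0,\dots,N-1,\\
&(z(k),v(k))\in\m X\times\m U,\quad k=0,\dots,N-1,\\
&z(0)=x,\quad z(N)=x_s.
\end{aligned}
\end{equation}
Let $\m X_N$ be the set of states at which \eqref{eq:mpc} is feasible. As in \cite{decardi2021}, the controller is understood to return a minimizer at each $x\in\m X_N$. It applies the first input of this minimizer, which we call $\kappa(x)$.

\section{Stability analysis}

We begin with the remaining assumptions and the level sets that appear in the theorem.

\begin{assumption}[Strict dissipativity]\label{as:diss}
There are $\lambda:\m X\to\m R$ and $\alpha\in\mathcal K_\infty$ such that
\begin{equation}\label{eq:diss}
\lambda(f(x,u,0))-\lambda(x)\le\ell_e(x,u)-\ell_e(x_s,u_s)-\alpha(|x-x_s|)
\end{equation}
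whenever $(x,u)\in\m X\times\m U$ and $f(x,u,0)\in\m X$.
\end{assumption}

Set $V=+\infty$ outside $\m X_N$, and on $\m X_N$ set
\begin{equation}\label{eq:V}
V(x):=V_N^0(x)+\lambda(x)-\lambda(x_s)-N\ell_e(x_s,u_s).
\end{equation}
This is the rotated value function $\tilde V_N^0$ of \cite{decardi2021}. Indeed, rotation adds $\lambda(z(k))-\lambda(z(k+1))-\ell_e(x_s,u_s)$ to the $k$th term of the cost in \eqref{eq:mpc}, and these additions sum to the last three terms of \eqref{eq:V}.

\begin{assumption}[Bounded gradient]\label{as:grad}
The set $\m X_N$ is compact and has $x_s$ in its interior. The function $V$ is continuous on $\m X_N$ and differentiable in its interior, where $|\nabla V|\le K_V$.
\end{assumption}

Fix any $H>0$. Write $\Omega_\rho=\{x\in\m R^{n_x}:V(x)\le\rho\}$ and define
\begin{align}
\rho_{\min}&:=\sup\bigl\{V(f(x,\kappa(x),w)):\ x\in\m X_N,\ \alpha(|x-x_s|)\le K_Vd+Hd^2,\ w\in\m W\bigr\},\label{eq:rmin}\\
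\rho_{\max}&:=\min\{V(x):x\in\partial\m X_N\}.\label{eq:rmax}
\end{align}
Thus $\rho_{\max}$ is the level at which the growing sets $\Omega_\rho$ first touch the boundary of $\m X_N$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lip}--\ref{as:grad} hold, and suppose that $\Omega_{\rho_{\min}}\subseteq\m X_e\subseteq\m X_t\subseteq\Omega_{\rho_{\max}}$. Apply $u(n)=\kappa(x(n))$ to \eqref{eq:plant}. For every $x(0)\in\Omega_{\rho_{\max}}$ and every disturbance sequence in $\m W$, problem \eqref{eq:mpc} is feasible at all times, and
\begin{equation}\label{eq:claim}
x(n)\in\m X_e\qquad\text{for all } n\ge0 \text{ with } n\ge\frac{V(x(0))-\rho_{\min}}{Hd^2}.
\end{equation}
If $\m X_N$ is convex, then \eqref{eq:claim} also holds along every closed-loop trajectory that stays in $\m X_N$, wherever it starts.
\end{theorem}

\begin{proof}
Let $x\in\Omega_{\rho_{\max}}$ and $w\in\m W$, and put $u=\kappa(x)$, $z=f(x,u,0)$ and $x^+=f(x,u,w)$. We claim that
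\begin{equation}\label{eq:key}
V(x^+)\le\max\{\rho_{\min},\,V(x)-Hd^2\}.
\end{equation}
By \eqref{eq:rmin}, we may assume that $\alpha(|x-x_s|)>K_Vd+Hd^2$. Removing $u$ from the front of the optimal input sequence and appending $u_s$ gives a sequence that is feasible at $z$. Since $\ell_z(x_s)=0\le\ell_z(x)$, it follows that
\[
V_N^0(z)-V_N^0(x)\le\ell_e(x_s,u_s)-\ell_e(x,u).
\]
Adding \eqref{eq:diss} yields $V(z)\le V(x)-K_Vd-Hd^2$.

Follow the segment from $z\in\m X_N$ to $x^+$, whose length is at most $d$. Let $y$ be its first point on $\partial\m X_N$, or $y=x^+$ if there is no such point. Then $y\in\m X_N$ and all earlier points are interior to $\m X_N$, so the mean value theorem gives
\[
V(y)\le V(z)+K_Vd\le V(x)-Hd^2<\rho_{\max}.
\]
By \eqref{eq:rmax}, $y\notin\partial\m X_N$. Hence $y=x^+$, and \eqref{eq:key} holds.

By \eqref{eq:key} and $\Omega_{\rho_{\min}}\subseteq\Omega_{\rho_{\max}}$, the state $x^+$ is again in $\Omega_{\rho_{\max}}\subseteq\m X_N$. We can therefore iterate, and obtain
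\[
V(x(n))\le\max\{\rho_{\min},\,V(x(0))-nHd^2\}.
\]
Since $\Omega_{\rho_{\min}}\subseteq\m X_e$, this proves \eqref{eq:claim}.

Finally, if $\m X_N$ is convex, then $V$ is $K_V$-Lipschitz on its interior and, by continuity, on all of it. For $x,x^+\in\m X_N$ we then have $V(x^+)\le V(z)+K_Vd$ directly, and \eqref{eq:key} and \eqref{eq:claim} follow as before.
\end{proof}

\begin{remark}[Hypotheses]
Assumptions \ref{as:lip}--\ref{as:grad} follow from Assumptions 2--4 of \cite{decardi2021} and the gradient bound in its Theorem 2. Because $H>0$ is arbitrary, it may be taken to be the Taylor constant used there. The level \eqref{eq:rmin} is the number on the right of \cite[(29)]{decardi2021}, up to item (c) below. That formula presupposes that $V$ is finite at the successors concerned; here this is implied by $\Omega_{\rho_{\min}}\subseteq\m X_e$.
\end{remark}

\begin{remark}[The original statement]\label{rem:statement}
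Theorem~\ref{thm:main} departs from the wording of \cite[Theorem 2]{decardi2021} in three places. Section 5 gives a counterexample to the alternative in each case.
\begin{enumerate}
\item[(a)] Reaching $\m X_e$ and remaining there means being in $\m X_e$ from some finite time on. This is also the sense of the argument in \cite{decardi2021}, which goes through $\Omega_{\rho_{\min}}$. An earlier visit to $\m X_e$ may be followed by an exit.
\item[(b)] In \cite{decardi2021}, $\Omega_{\rho_{\max}}$ is described only in words, as the largest level set inside $\m X_N$. We formalize this by \eqref{eq:rmax}. If level sets cut off by $\partial\m X_N$ are admitted, then $\Omega_{\rho_{\max}}=\m X_N$, and feasibility can be lost unless it is assumed. One may read \cite{decardi2021} as assuming it, since $V$ is treated there as defined on all of $\m X$ and the state as confined to a convex constraint set. The last sentence of Theorem~\ref{thm:main} covers that reading.
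\item[(c)] In \cite{decardi2021}, the role of $d$ is played by $L_w\theta\sqrt{n_x}$, which equals \eqref{eq:d} when $n_w\le n_x$. When $n_w>n_x$, the underlying estimate $|w|\le\sqrt{n_x}\,\theta$ is invalid, and the theorem with that constant can fail.
\end{enumerate}
\end{remark}

\begin{remark}[The auxiliary radius]
The original theorem also asks for $\rho_s,\epsilon_s>0$ with $\alpha(\rho_s)\ge K_Vd+Hd^2+\epsilon_s$. Such numbers always exist, and $\rho_s$ necessarily exceeds $r:=\alpha^{-1}(K_Vd+Hd^2)$. The Taylor estimate gives a decrease by $\epsilon_s$ for $|x-x_s|\ge\rho_s$, while $\rho_{\min}$ accounts for $|x-x_s|\le r$. Between the two radii, the decrease it guarantees tends to zero as $|x-x_s|\downarrow r$, so arrival in $\Omega_{\rho_{\min}}$ in finite time needs a further argument. Inequality \eqref{eq:key} leaves no such region.
\end{remark}

\section{Illustrative example}

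This section justifies the three items of Remark~\ref{rem:statement}. It is not needed for the proof.

\subsection{Process description}

Let $n_w\ge2$, let $\bar w$ be the average of the components of $w$, and consider
\[
x_1^+=x_2+\bar w,\qquad x_2^+=u+\bar w,
\]
with $\m X=[-1,1]^2$, $\m U=[-1,1]$ and $\theta=10^{-3}$. Assumption~\ref{as:lip} holds with $L_w=\sqrt{2/n_w}$, so $d=\sqrt2\,\theta$. Take $\ell_e(x,u)=|x|^2$, $c_1=c_2=0$ and $N=2$. Then $(x_s,u_s)=(0,0)$, and Assumption~\ref{as:diss} holds with $\lambda=0$ and $\alpha(s)=s^2$. At every $x\in\m X$, the only feasible input sequence is $(0,0)$. Hence weak controllability holds as well, and
\[
\m X_N=\m X,\qquad\kappa=0,\qquad V(x)=x_1^2+2x_2^2,\qquad K_V=\sqrt{20},\qquad\rho_{\max}=1.
\]
We use $H=2$, which is a valid constant for the Taylor remainder of $V$. With $r=(K_Vd+Hd^2)^{1/2}<0.08$, we find
\begin{equation}\label{eq:exrho}
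\rho_{\min}=(r+\theta)^2+2\theta^2<0.01.
\end{equation}

We specify the zones directly, without the algorithm of \cite{decardi2021}, as
\[
\m X_e=\{x:|x_1-x_2|\le0.3,\ |x_2|\le0.4\},\qquad\m X_t=\Omega_{0.9}.
\]
The set $\m X_e$ contains the disc $|x|\le0.1$, and $V\le0.81$ on $\m X_e$. Therefore
\[
\Omega_{\rho_{\min}}\subset\m X_e\subset\m X_t\subset\Omega_{\rho_{\max}}\subset\m X.
\]
The zone $\m X_e$ is also robust control invariant. For $x\in\m X_e$, choose $u=0.2$ if $x_2\ge0$ and $u=-0.2$ otherwise. Then
\begin{equation}\label{eq:rci}
|x_1^+-x_2^+|\le0.2,\qquad 0.199\le|x_2^+|\le0.201.
\end{equation}

\subsection{Comparison with the original statement}

(a) From $x(0)=(0.4,0.4)\in\m X_e$ with $w(0)=0$, the closed loop moves to $(0.4,0)\notin\m X_e$. Thus the state need not stay in $\m X_e$ after its first visit.

(b) From $x(0)=(0,1)\in\m X_N$ with $\bar w(0)=\theta$, the closed loop moves to $(1+\theta,\theta)\notin\m X$. Thus recursive feasibility does not hold on all of $\m X_N$.

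(c) Replace $d$ by $L_w\theta\sqrt{n_x}=2\theta/\sqrt{n_w}$. As $n_w\to\infty$, we have $r\to0$, and \eqref{eq:exrho} gives $\rho_{\min}\to3\theta^2$. The point $p=(2\theta,\theta)$ has $V(p)=6\theta^2$, so it lies outside the closed set $\Omega_{\rho_{\min}}$ for large $n_w$. Remove from $\m X_e$ a sufficiently small open disc about $p$. This leaves $V$ and the inclusions intact, and the smaller zone is still robust control invariant by \eqref{eq:rci}. Yet $x(0)=0$ and $\bar w\equiv\theta$ give $x(n)=p$ for all $n\ge2$, so the state never returns to the zone.

\section{Concluding remarks}

Under strict dissipativity, Lipschitz dependence on the disturbance, a gradient bound and the level set inclusions of Theorem~\ref{thm:main}, finite-step zone convergence follows from one shift of the input sequence and one use of the mean value theorem. The resulting bound on the number of steps can be very conservative when the disturbance is small. As in \cite{decardi2021}, the gradient bound and the inclusions are hypotheses on the value function, and it would be useful to have conditions on the model and cost that make them easy to verify.

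\end{document}
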